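# Counting the Clusterings on the Way to the Power Spectral Limit

Claude

*Autonomous unpublished manuscript*

**Abstract** Power spectral clustering rounds the edge weights of a graph to integers, raises these integers to a power $p$, and lets $p\to\infty$. We ask how many different two-cluster solutions occur along the way. The answer is arithmetic. Fix the set of integers used, and suppose that their ratios generate a multiplicative group of rank $\rho$. Then the largest possible number of solutions on $n$ vertices is $n^{\rho+2-o(1)}$. For the integers $1,\dots,w$, the exponent is two plus the number of primes up to $w$. The same construction shows that Gaussian spectral clustering of $n$ points can produce $n^{\Omega(\log n)}$ nearly independent bisections as the bandwidth varies. We also show that an eigengap prevents this behavior, and that computing the limit itself is at least as hard as polynomial identity testing for branching programs.

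**Keywords** Spectral clustering, Power watershed, Discretization scheme, Parametric complexity, Fewnomials.

## 1 Introduction

Spectral clustering splits a weighted graph using the low eigenvectors of its Laplacian [15]. Challa, Danda, Daya Sagar and Najman [3] link it to maximum spanning tree clustering through the power watershed framework [4,14]. They assign each edge an integer, its *bucket*, and raise this integer to a power $p$. Ordinary spectral clustering is the case $p=1$, and their object of study is the limit $p\to\infty$. Related limits are treated in [6,11].

This article is about the rest of the path. *How many different clusterings does one meet as $p$ runs from $1$ to $\infty$, and how does this depend on the buckets?*

Such questions have been studied for other optimization problems. A parametric shortest path can change $n^{\Omega(\log n)}$ times [2,13,5]. The Lasso path can have exponentially many pieces [12], and so can the minimum cut labelling of a Gaussian graph as its bandwidth varies [1]. These results do not concern eigenvectors, and we know of no earlier bounds for the present question. Our contributions are as follows.

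1. For every fixed set of buckets, we determine the exponent of the largest number of spectral bipartitions. It is $\rho+2$, where $\rho$ is the multiplicative rank of the bucket ratios.
2. We determine the exponent when only bipartitions that are far apart are counted. It is $\rho+1$, and it is attained with eigenvectors that are almost two-valued.
3. We give a superpolynomial lower bound for the bandwidth path of Gaussian spectral clustering.
4. We bound the length of the path, weighted by the eigengap, by $O(k\log n)$ for $k$ buckets.
5. We reduce identity testing for branching programs to computing the $\Gamma$-limit.

Section 2 fixes notation and section 3 states the main theorems. Section 4 builds the extremal graphs, and section 5 contains contributions 3 to 5. The longer proofs are in the appendix.

*Gist of the article:* Compare the buckets $\{1,2,4\}$ and $\{1,2,3\}$. A product of $n$ buckets takes about $n$ values in the first case and about $n^2$ in the second. In general it takes about $n^\rho$ values. We build a graph that uses nearly that many products, one after another, to decide on which side a vertex falls. The second eigenvalue can pass through nearly $n$ avoided crossings, and each crossing restarts the process. A last factor $n$ comes from letting the vertices change sides one at a time. The two sets of buckets therefore allow $n^{3-o(1)}$ and $n^{4-o(1)}$ clusterings.

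## 2 Background

### 2.1 The exponentiated graph

Let $\mathcal G=(V,E,W)$ be a connected simple graph with $n$ vertices and positive weights. Following [3], a discretization scheme writes $W=\widehat W\omega$, where $\widehat W$ takes positive integer values. The basic example is the *floor scheme* $\widehat W=\lfloor W\rfloor$. The exponentiated graph has weights $\widehat W^p\omega$. If $\widehat W$ takes values in $\mathcal W=\{w_1<\dots<w_k\}$, its Laplacian is

$$L^{(p)}=\sum_{i=1}^k w_i^pL_i ,$$

where $L_i$ is the Laplacian of the edges in bucket $w_i$, weighted by $\omega$. We assume $k\ge2$.

For two clusters, the relaxed ratio cut is solved by the constant vector and a *Fiedler vector* $u_p$, that is, a unit eigenvector for the second eigenvalue $\lambda_2$ of $L^{(p)}$. Call $p\ge1$ *regular* if $\lambda_2$ is simple and $u_p$ has no zero entry. The signs of $u_p$ then define an unordered bipartition $\mathcal C(p)$. The distance between two bipartitions is the least number of vertices that must be moved to turn one into the other.

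**Definition 1 (Rank)** The *rank* $\rho$ of $\mathcal W$ is the rank of the multiplicative group generated by $w_2/w_1,\dots,w_k/w_1$. Thus $1\le\rho\le k-1$.

### 2.2 Pencils

Put

$$c_i=\frac{\log(w_i/w_1)}{\log(w_2/w_1)},\qquad y_i(x)=e^{c_ix}.$$

Then $y_1=1$ and $y_2=e^x$, and the $c_i$ span a $\mathbb Q$-vector space of dimension $\rho$. A *pencil* is a function $A(x)=\sum_i y_i(x)A_i$ with arbitrary real symmetric matrices $A_i$. A symmetric matrix *has ground state* $\pm v$ if its lowest eigenvalue is simple, with unit eigenvector $v$.

We use first order perturbation theory [8, Chapter II] in the following form.

**(P)** Let $M_\epsilon=M_0+\epsilon M_1+O(\epsilon^2)$ be symmetric. Let $U$ be the eigenspace of the lowest eigenvalue $\mu_0$ of $M_0$. Suppose that the compression of $M_1$ to $U$ has ground state $\pm v$, with eigenvalue $\mu_1$. Then, for small $\epsilon>0$, the matrix $M_\epsilon$ has a ground state. It tends to $\pm v$, and its eigenvalue is $\mu_0+\epsilon\mu_1+o(\epsilon)$.

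### 2.3 Branching programs

A *branching program* is a directed graph arranged in layers $0,\dots,\ell$. Layer $0$ consists of one source, and the nodes of layer $\ell$ are the outputs. Arcs join consecutive layers and are labelled by linear forms. The value of an output is the sum, over all paths from the source to it, of the product of the labels. The *size* of the program is its number of nodes.

## 3 The number of clusterings

The upper bound holds for every discretization scheme.

**Theorem 1** *There is a constant $C$, depending only on $\mathcal W$, such that for every graph with buckets in $\mathcal W$ and all regular exponents $p_1<\dots<p_J$,*

$$\sum_{j<J}\operatorname{dist}\big(\mathcal C(p_j),\mathcal C(p_{j+1})\big)\le Cn^{\rho+2}.$$

Hence the path contains $O(n^{\rho+2})$ different bipartitions. A family of them with pairwise distances at least $n/4$ has $O(n^{\rho+1})$ members. Both exponents are attained, even if the rounding errors are arbitrarily small.

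**Theorem 2** *Fix $\mathcal W$ and $\varepsilon,\eta\in(0,1)$. For every large $n$ there is a graph with at most $n$ vertices, and with all weights in $\bigcup_i[w_i,w_i+\eta]$, for which the floor scheme has the following properties.*

*(a) There are at least $n^{\rho+2-\varepsilon}$ different bipartitions $\mathcal C(p)$.*

*(b) There is a set of at least $n^{\rho+1-\varepsilon}$ regular exponents on which the vectors $\bar u_p=\operatorname{sign}(u_p)/\sqrt{|V|}$ satisfy $\|u_p-\bar u_p\|\le\eta$, and $|\langle\bar u_p,\bar u_{p'}\rangle|\le\eta$ for $p\neq p'$.*

*All the bipartitions counted are bisections. The same conclusions hold for the weights $W^p$ in place of $\widehat W^p\omega$.*

Part (b) shows that the spectral embedding itself moves, so the phenomenon does not come from taking signs of tiny entries.

Theorem 1 rests on the next lemma. It is an instance of Khovanskii's method [10]. We include a proof because the exact power of $d$ matters.

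**Lemma 1** *Consider $N$ equations on $(0,\infty)^N$. Suppose that $l$ of them have the form $\sum_i\beta_i\log x_i=\beta_0$, and that the others are polynomial of degree at most $d$, where $d\ge1$. Then at most $2^l(N+1)^{lN}d^N$ solutions have nonzero Jacobian.*

Lemma 1 and theorem 1 are proved in the appendix.

## 4 Construction of the extremal graphs

We first show that graphs can imitate pencils and that pencils can imitate branching programs. We then build a small program whose output changes very often. Lemmas 2 to 5 are proved in the appendix.

### 4.1 From programs to graphs

**Lemma 2** *For $q\ge k$ and $r\ge1$ there is a unit vector $\psi\in\mathbb R^q$, with positive entries and $\|\psi-q^{-1/2}\mathbf 1\|^2\le2/q$, such that the following holds. Let a pencil of order $r$ have ground state $\pm v(x)$ at each point of a finite set $X$, and let $\zeta\in(0,1)$. Then there is a graph on $2qr$ vertices, with weights in $\bigcup_i[w_i,w_i+\zeta]$, and there are exponents $p(x)\ge1$, $x\in X$, at which $\lambda_2$ is simple and the Fiedler vector is within $\zeta$ of*

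$$\pm\,\psi\otimes v(x)\otimes(1,-1)/\sqrt2 .$$

*This holds both for the floor scheme and for the weights $W^p$.*

In the next lemma the program may use an eigenvalue of the pencil as an extra input. This is the source of one factor $n$. The proof is in the spirit of the perturbation gadgets of [9].

**Lemma 3** *Let $\ell_0,\dots,\ell_{B-1}$ be linear forms in $y_1,\dots,y_k$, and put $\lambda(x)=\min_i\ell_i(y(x))$. Consider a program of size $N$ whose labels are linear forms in $y_1,\dots,y_k,\lambda$. Let $F(x)\in\mathbb R^h$ be its output. Let $X$ be a finite set on which $F\ne0$ and the minimum is attained by a unique index $i(x)$. Then there are pencils of order $(B+N)h$ whose ground states on $X$ are arbitrarily close to*

$$\pm\, e_{i(x)}\otimes F(x)/\|F(x)\|.$$

### 4.2 A counter

Let $\Gamma(B)=\{\sum_i n_ic_i: n_i\in\mathbb Z,\ |n_i|\le B\}$. For $\gamma\in\Gamma(B)$, the function $e^{\gamma x}$ is a quotient of products of $O(B)$ of the variables $y_i$. The rank enters the lower bound only through the following lemma.

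**Lemma 4** *Let $B,K\ge2$ and $R\ge1$ be integers with $B^\rho>K^R$. Then $\Gamma(B)$ contains positive numbers $\gamma_1,\dots,\gamma_{R+1}$ with $\gamma_j\ge K\gamma_{j+1}$.*

Fix $m\ge2$ and $R\ge1$, and put

$$K=4^{R+4}m,\qquad \delta_j=(4m)^{-j}.$$

A *word* is a sequence $b=(b_t)_{1\le t<2^{R+1}}$ of letters in $\{0,\dots,m-1\}$. Its running sums are $z_t=b_1+\dots+b_{t-1}$. Position $t$ has *level* $j$ if $t$ is an odd multiple of $2^{j-1}$. Only the middle position has level $R+1$.

For $a\in\{0,\dots,m-1\}^R$ and $c\in\{0,1\}$, let $b^{a,c}$ be the word with the letter $a_j$ at all positions of level $j\le R$, and with middle letter $c$. Put $s_a=\sum_{j\le R}\delta_ja_j$.

**Lemma 5** *Let $\gamma_1,\dots,\gamma_{R+1}$ be positive, with $\gamma_j\ge K\gamma_{j+1}$. There is a score*

$$\mathcal E(b,s)=\sum_t\big(\sigma_tb_t\,s+\kappa_t(z_t,b_t)\big),\tag{1}$$

*in which each $\sigma_t$ is a sum of distinct $\gamma_j$, with the following property. For all $a,c$ and all $s\in[s_a,s_a+\delta_{R+1}]$, the word $b^{a,c}$ is the unique maximizer of $\mathcal E(\cdot,s)$ among words with middle letter $c$. Moreover,*

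$$\mathcal E(b^{a,1},s)-\mathcal E(b^{a,0},s)=\gamma_{R+1}\big(s-s_a-\delta_{R+1}/2\big).\tag{2}$$

Thus a longest path computation which remembers only $z_t$ reads off $R$ digits of $s$. The idea of recomputing digits recursively, while storing them in one running sum, comes from the lower bounds for parametric shortest paths [2,13,5]. To get the exact exponent we need more. Each level multiplies the number of maximizers by $m$, and it must cost only a factor $O_R(m)$ in the slopes. Lemma 5 achieves this.

### 4.3 Restarting the counter

Let $B=\lfloor K^{R/\rho}\rfloor+1$ and take the $\gamma_j$ from lemma 4. All slopes $\sigma_tb_t$ in (1) are nonnegative and lie in $\Gamma(B')$, where $B'=(R+1)mB$. For a large parameter $T$, put

$$\lambda(x)=\min_{0\le i<B}\big(e^{Ti}+e^{-T(i+1)}y_2\big).$$

We evaluate at $x=T(2i+s)$, with $0\le i<B$ and $0<s<1$. The asymptotics below are for $T\to\infty$, locally uniformly in $s$.

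At such a point, the term of index $i$ in the minimum is asymptotic to $e^{Ti}$. Every other term is at least $e^{T(i+s)}$. So the minimizing index is $i$, it is unique, and $\lambda\sim e^{Ti}$.

For a slope $\sigma$, write $2\sigma=j+\theta$ with $j\in\mathbb Z$ and $0\le\theta<1$, and define

$$\Phi_\sigma=e^{\sigma x}\,\lambda^{-j}\prod_{l=1}^{B}\frac{1+e^{-T(2l-1+\theta)}y_2}{1+e^{-T(2l-1)}y_2}.$$

The factors with $l\le i$ are asymptotic to $e^{-T\theta}$, and the others tend to $1$. Therefore

$$\Phi_\sigma\sim e^{T\sigma(2i+s)}e^{-Tij}e^{-Ti\theta}=e^{T\sigma s},\tag{3}$$

whatever the value of $i$. Since $j=O(B')$, the function $\Phi_\sigma$ is a quotient of two products of $O(B')$ linear forms in $y_1,\dots,y_k,\lambda$. All these forms take positive values.

We also need a code for the digits. Given functions $\chi_{g,j}:\{0,\dots,m-1\}\to\{\pm1\}$ for $1\le g\le m$ and $1\le j\le R$, define unit vectors $\Xi(a)\in\mathbb R^m$ by

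$$\Xi_g(a)=m^{-1/2}\prod_{j\le R}\chi_{g,j}(a_j).$$

If the $\chi_{g,j}$ are random and $a\ne a'$, then $\langle\Xi(a),\Xi(a')\rangle$ is a mean of $m$ independent uniform signs. By Hoeffding's inequality and a union bound, we can arrange

$$|\langle\Xi(a),\Xi(a')\rangle|\le m^{-1/3}\quad\text{for all }a\ne a',\tag{4}$$

provided that $m^{2R}e^{-m^{1/3}/2}<1$. This holds when $m$ is large and $R\le\log_2m$.

The program has one branch and one output for each pair $(g,c)$, with $1\le g\le m$ and $c\in\{0,1\}$. The branches share the source. A branch is built as follows.

1. Its nodes are the pairs $(t,z)$ of a position and a running sum, and each letter $b$ gives an arc $(t,z)\to(t+1,z+b)$. At the middle position only the letter $c$ is allowed. The nodes after the last position are merged into the output.
2. This arc has label $e^{T\kappa_t(z,b)}\Phi_{\sigma_tb}$. If $t=2^{j-1}$ with $j\le R$, the label is multiplied by $\chi_{g,j}(b)$.
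3. All labels at position $t$ are multiplied by the product of the denominators of the $m$ functions $\Phi_{\sigma_tb}$. This multiplies all outputs by the same positive number.
4. Each label is now a product of $O(mB')$ linear forms. We pad these products with $y_1=1$ to a common length and replace each arc by a path.

There are $2m$ branches, each with at most $4^{R+1}m^2$ arcs before the last step. So the size is

$$N=O(R\,4^Rm^5B),\tag{5}$$

and it does not depend on $T$. The implied constant depends only on $\mathcal W$.

By (3), the output $F_{g,c}$ equals a common positive factor times $\sum_b\pm(1+o(1))e^{T\mathcal E(b,s)}$. The sum is over words with middle letter $c$, and the sign of the word $b^{a,c}$ is that of $\Xi_g(a)$. Given $\phi\in(0,\pi/2)$, take

$$s=s_a+\frac{\delta_{R+1}}2+\frac{\log\tan\phi}{T\gamma_{R+1}}.$$

By lemma 5 the word $b^{a,c}$ dominates its sum. By (2), the ratio $F_{g,1}/F_{g,0}$ tends to $\tan\phi$. Hence, for every $i$, $a$ and $\phi$,

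$$F/\|F\|\longrightarrow\Xi(a)\otimes(\cos\phi,\sin\phi).\tag{6}$$

### 4.4 Proof of theorem 2

Add isolated nodes to the program so that $r_0=B+N$ is a power of two. Put $\zeta=\eta/3$, and consider the angles

$$\phi_0=\frac\pi4,\qquad\phi_j=\frac\pi2-\frac{(j-1/2)\zeta}{r_0}\quad(1\le j\le r_0).$$

By (6) and lemma 3, there are pencils of order $2mr_0$ whose ground states come arbitrarily close to all the vectors $e_i\otimes\Xi(a)\otimes(\cos\phi_j,\sin\phi_j)$.

A pencil conjugated by an orthogonal matrix is again a pencil. Apply an orthogonal Hadamard matrix $H$, with entries $\pm r_0^{-1/2}$, to the first tensor factor. Then, in the block of index $\nu\in\{1,\dots,r_0\}$, rotate the last factor by $\nu\zeta/r_0$. The target vectors become

$$v_{i,a,j}=\Big(H_{\nu i}\,\Xi_g(a)\,\big(\cos(\phi_j+\nu\zeta/r_0),\ \sin(\phi_j+\nu\zeta/r_0)\big)\Big)_{\nu,g}.$$

They have no zero entry. Apply lemma 2 with $q=\max(k,\lceil18/\eta^2\rceil)$. If the approximations are close enough, we obtain regular exponents whose Fiedler vectors have the signs of, and lie within $\eta/3$ of,

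$$\pm\,\psi\otimes v_{i,a,j}\otimes(1,-1)/\sqrt2.$$

The last factor makes each bipartition a bisection.

Let $j\ge1$. All the sines are positive, and the cosine in block $\nu$ is positive exactly when $\nu<j$. So the signs of $\pm v_{i,a,j}$ determine $j$. They also determine $\pm H_{\cdot i}\otimes\Xi(a)$. This vector determines $(i,a)$, by (4) and the orthogonality of $H$. We obtain $r_0Bm^R\ge B^2m^R$ different bipartitions.

Let $j=0$. Then $v_{i,a,0}$ is within $\zeta$ of $H_{\cdot i}\otimes\Xi(a)\otimes(1,1)/\sqrt2$ and has the same signs. Also $\psi$ is within $\eta/3$ of $q^{-1/2}\mathbf 1$. Hence $\|u_p-\bar u_p\|\le\eta$. The $Bm^R$ resulting vectors $\bar u_p$ have pairwise inner products at most $m^{-1/3}$ in absolute value, which is at most $\eta$ for large $m$.

It remains to count vertices. Fix $R$. We have $m^{R/\rho}\le B=O(m^{R/\rho})$. By (5), the graph has $4qmr_0\le C'm^{6+R/\rho}$ vertices, where $C'$ depends on $\mathcal W$, $R$ and $\eta$. Take the largest $m$ for which this bound is at most $n$. The two counts are then at least constant multiples of

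$$n^{(\rho+2)R/(R+6\rho)}\qquad\text{and}\qquad n^{(\rho+1)R/(R+6\rho)}.$$

Choosing $R$ large in terms of $\varepsilon$ and $\rho$ completes the proof. ∎

## 5 Applications and Analysis

### 5.1 Comparison of discretization schemes

Theorems 1 and 2 give the following values.

| Buckets | Rank | Largest number of bipartitions |
|---|---|---|
| $1,2,4,\dots,128$ | $1$ | $n^{3-o(1)}$ |
| $1,2,3$ | $2$ | $n^{4-o(1)}$ |
| $1,2,\dots,10$ | $4$ | $n^{6-o(1)}$ |
| $1,2,\dots,255$ | $54$ | $n^{56-o(1)}$ |
| $k$ distinct primes | $k-1$ | $n^{k+1-o(1)}$ |

Geometric buckets give the exponent $3$, however many of them are used. For the buckets $1,\dots,w$, the exponent increases by one each time $w$ reaches a prime.

### 5.2 Gaussian kernels

Raising Gaussian similarities to a power is the same as changing their bandwidth.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1)$ and every large $n$, there are at most $n$ points $X_v\in\mathbb R^n$ such that the weights $\exp(-p\|X_v-X_{v'}\|^2)$ give at least $n^{c\log n}$ different spectral bisections as $p$ varies. These satisfy the two inequalities of theorem 2(b).*

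*Proof* Let $R=\lfloor\log_2m\rfloor$ and use the buckets $1,2,2^K,\dots,2^{K^R}$, which now depend on $m$. The numbers $\gamma_j=K^{R+1-j}$ are among the $c_i$. Run the construction without restarts, that is, with $B=1$, $x=Ts$ and $\Phi_\sigma=e^{\sigma x}$. Each $\Phi_\sigma$ is a product of at most $(R+1)m$ variables. The argument of section 4.4 with $j=0$ gives a graph with $m^{O(1)}$ vertices and $m^R$ bisections for the weights $W^p$.

Only finitely many regular exponents are involved. We may therefore give the missing edges a small positive weight, having first run the construction with $\eta/2$. For large $C$, the numbers $C-\log W_{vv'}$ are a small relative perturbation of the squared distances of a regular simplex. Hence they are squared distances of points $X_v$. The Gaussian weights of these points are $e^{-Cp}W^p$, and the common factor does not affect eigenvectors. ∎

### 5.3 The effect of an eigengap

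The graphs of section 4 have very small eigengaps. For the floor scheme, where $1\le\omega<2$, this is forced by theorem 2(b).

**Proposition 1** *Suppose that $1\le\omega\le2$. Then, integrating over the exponents at which $\lambda_2$ is simple,*

$$\int\Big(1-\frac{\lambda_2}{\lambda_3}\Big)\Big\|\frac{du_p}{dp}\Big\|\,dp\le(k-1)(1+4\log n).$$

For example, the Fiedler vector travels a total distance $O(k\log n)$ over all exponents with $\lambda_3\ge2\lambda_2$. This bound does not depend on the values of the buckets.

### 5.4 Computing the $\Gamma$-limit

Branching programs also say something about the end of the path. Consider a program with one output, whose arcs are labelled $\pm1$ or $\pm X_i$. *Identity testing* asks whether the polynomial $f$ that it computes is zero. The problem includes testing whether a symbolic determinant vanishes. A deterministic polynomial time algorithm for it would imply circuit lower bounds [7].

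**Theorem 4** *From such a program one can construct in polynomial time a graph with integer weights written in binary, with $\omega\equiv1$, and with four marked vertices $s^\pm,t^\pm$, such that $\lambda_2$ is simple for large $p$ and, up to sign,*

$$u_p\longrightarrow\tfrac12\big(e_{s^+}-e_{s^-}+\tau(e_{t^+}-e_{t^-})\big),\qquad \tau=\begin{cases}+1&\text{if }f\ne0,\\-1&\text{if }f=0.\end{cases}$$

The two possible limits are orthogonal, so even a rough approximation of the $\Gamma$-limit decides whether $f=0$.

*Remark* The generic algorithm of [3] minimizes one bucket at a time, starting with the largest. On these graphs it retains $\operatorname{span}(\mathbf 1,u)$ for every nonzero $u$ in the plane spanned by $e_{s^+}-e_{s^-}$ and $e_{t^+}-e_{t^-}$, as we check after the proof. Only one of these subspaces is a limit of minimizers as $p\to\infty$. So the converse stated in [3, Theorem 2] does not hold in general.

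## 6 Conclusion

The number of clusterings between spectral clustering and its power limit is governed by the multiplicative rank of the buckets. The worst case is $n^{\rho+2-o(1)}$ bipartitions, of which $n^{\rho+1-o(1)}$ can be pairwise far apart.

Our extremal graphs are dense, and their weights are specified to very high precision. We have not determined the answer for pixel grids, or for weights of bounded precision. We also do not know whether the $o(1)$ can be removed, or whether the Gaussian bandwidth path can contain exponentially many bipartitions.

## 7 Appendix

### Proof of lemma 1

Call a solution *nondegenerate* if its Jacobian is nonzero. Let $Z(l,d)$ be the supremum of the number of such solutions. Bézout's inequality gives $Z(0,d)\le d^N$. It suffices to prove

$$Z(l,d)\le2Z(l-1,(N+1)d).$$

Let the last equation $g=0$ be logarithmic, and mark finitely many nondegenerate solutions. By Sard's theorem, we may slightly change the constant terms of the first $N-1$ equations so that their gradients are independent on their solution set. This set is then a smooth curve $\Upsilon$. The marked solutions persist and remain nondegenerate.

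Put $h=x_1\cdots x_N(M-\sum_ix_i)$. For large $M$ and small $\beta>0$, the set $\Omega=\{x\in(0,\infty)^N:h\ge\beta\}$ is compact and contains the marked solutions in its interior. Take $\beta$ to be a regular value of $h|_\Upsilon$. Then $\Upsilon\cap\Omega$ is a finite union of circles and arcs. The endpoints of the arcs are nondegenerate solutions of the system in which $h=\beta$ replaces $g=0$. So there are at most $Z(l-1,(N+1)d)$ arcs.

Let $\mathcal J$ be the Jacobian determinant of the full system with respect to $\log x_1,\dots,\log x_N$. It is a polynomial in $x$ of degree at most $Nd$. On $\Upsilon$, it is the derivative of $g$ along a nowhere vanishing tangent field.

Consider a gap between consecutive marked solutions on a component of $\Upsilon\cap\Omega$. The function $g$ vanishes at both ends and is not identically zero, so $\mathcal J$ takes both signs in the gap. For a small regular value $\beta'$ of $\mathcal J|_\Upsilon$, every gap therefore contains a nondegenerate solution of the system in which $\mathcal J=\beta'$ replaces $g=0$. So there are at most $Z(l-1,(N+1)d)$ gaps.

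The number of marked solutions is at most the number of gaps plus the number of arcs. ∎

### Proof of theorem 1

For large $M$, the matrix $A(p)=w_1^{-p}L^{(p)}+M\mathbf 1\mathbf 1^t$ is positive definite on $[p_1,p_J]$ and has ground state $\pm u_{p_j}$ at each $p_j$.

Real symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two [16]. Hence, for almost every constant symmetric $\Delta$, the curve $A(p)+\Delta$ avoids this set. Add such a $\Delta$, small enough to preserve positive definiteness and the signs of the ground states at the $p_j$. The ground state $v(p)$ can now be chosen analytic on $[p_1,p_J]$. It suffices to show that each coordinate $v_i$ changes sign $O(n^{\rho+1})$ times.

Let $a_1,\dots,a_\rho$ be a basis of the group in definition 1, and put $x_j=a_j^p$. The resulting curve in $(0,\infty)^\rho$ is cut out by $\rho-1$ independent logarithmic equations. After multiplication by a monomial, $A(p)$ becomes a matrix polynomial $\tilde A(x)$. Its degree is at most some $d_0\ge1$ that depends only on $\mathcal W$.

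Add a variable $\mu>0$ and the equation $\det(\tilde A(x)-\mu I)=0$. Along the branch of lowest eigenvalues, these $\rho$ equations have independent gradients, because the eigenvalue is simple.

The analytic function $v_i$ is not identically zero, so it has finitely many sign changes. Choose a vector $g$ that is not orthogonal to $v$ at any of them, and put

$$P(x,\mu)=e_i^t\operatorname{adj}\big(\tilde A(x)-\mu I\big)g .$$

On the lowest branch, $P$ is a positive multiple of $v_i\langle v,g\rangle$. So $P$ changes sign wherever $v_i$ does. For a small regular value $\beta$ of $P$ on this branch, adding the equation $P=\beta$ gives a nondegenerate solution near each such point. Lemma 1, with $N=\rho+1$ and $d=d_0n$, bounds their number by $O(n^{\rho+1})$. ∎

### Proof of lemma 2

The vertices are the triples $(l,\nu,\tau)$ with $1\le l\le q$, $1\le\nu\le r$ and $\tau=\pm1$. Two vertices with the same $l$ are joined by an edge of *layer* $l$. Its bucket is $w_l$ if $l\le k$, and $w_1$ otherwise. Two vertices with the same $(\nu,\tau)$ are joined by an edge in bucket $w_k$.

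First take $\omega\equiv1$, and write $\mathcal L_j=jI-\mathbf 1\mathbf 1^t$ for the Laplacian of the complete graph on $j$ vertices. Then

$$w_k^{-p}L^{(p)}=\mathcal L_q\otimes I+Y_p\otimes\mathcal L_{2r},$$

where $Y_p$ is diagonal and tends to $e_ke_k^t$ as $p\to\infty$. On $\mathbb R^q\otimes\mathbf 1$ the eigenvalues are $0$ and $q$. On $\mathbb R^q\otimes\mathbf 1^\perp$ the operator is $(\mathcal L_q+2rY_p)\otimes I$.

By the Perron–Frobenius theorem, $\mathcal L_q+2re_ke_k^t$ has a positive ground state $\psi$. Its eigenvalue $\mu$ is positive, and testing with $e_1$ gives $\mu\le q-1$. By symmetry the entries $\psi_l$ with $l\ne k$ are equal, and they satisfy $\psi_l-\psi_k=\mu\psi_l>0$. So $\max_l\psi_l\le(q-1)^{-1/2}$, and hence $\sum_l\psi_l\ge\sqrt{q-1}$. This gives $\|\psi-q^{-1/2}\mathbf 1\|^2\le2/q$. Since $\mu<q$, the Fiedler eigenspace for large $p$ is $\psi(p)\otimes\mathbf 1^\perp$, where $\psi(p)\to\psi$.

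Subtract a multiple of $I$ from $A_1$, so that the lowest eigenvalue of $A(x)$ is negative on $X$. Put $p(x)=P+x/\log(w_2/w_1)$, with $P$ large. For $l\le k$, give the edge of layer $l$ between $(\nu,\tau)$ and $(\nu',\tau')$ the factor

$$\omega=1-\epsilon\,\tau\tau'\,\psi_l^{-2}w_l^{-P}(A_l)_{\nu\nu'}.$$

The Laplacian with signed weights $-\tau\tau'(A_l)_{\nu\nu'}$ annihilates functions that do not depend on $\tau$. It maps the function $\tau v_\nu$ to $2\tau(A_lv)_\nu$. Also $w_l^{p(x)-P}=w_1^{p(x)-P}y_l(x)$. Therefore the compression of the perturbation to the Fiedler eigenspace vanishes on functions even in $\tau$. On odd functions it is a positive multiple of

$$\sum_{l\le k}\Big(\frac{\psi_l(p(x))}{\psi_l}\Big)^2y_l(x)A_l .$$

This matrix tends to $A(x)$ as $P\to\infty$. Fix a large $P$ and apply (P) on the orthogonal complement of the constants. For small $\epsilon$, this gives the required Fiedler vectors.

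Replacing $\omega$ by $\omega^p$ multiplies the first order term by $p$, so the conclusion also holds for $W^p$. Finally, multiply all weights by a common factor $1+O(\epsilon)$ to make $\omega\ge1$. The weights then lie in $\bigcup_i[w_i,w_i+\zeta]$, and the floor scheme returns the intended buckets. ∎

### Proof of lemma 3

We choose three small parameters in turn.

*Step 1.* Let $S=S_0(y)+\lambda S_1$ be the symmetric $N\times N$ matrix of arc labels. Take a constant $\Lambda>\max_X\lambda$. For small $\epsilon>0$, put $Q=I+\epsilon S_1$ and

$$M(x)=Q^{-1/2}\big(\Lambda I-\epsilon S_0(y(x))\big)Q^{-1/2}.$$

This is a pencil. On $X$, the matrix

$$M-\lambda I=Q^{-1/2}\big((\Lambda-\lambda)I-\epsilon S\big)Q^{-1/2}$$

is positive definite. Let $g_0,g_1,\dots,g_h$ be the images under $Q^{-1/2}$ of the coordinate vectors of the source and the outputs. A walk from the source to an output has length at least the depth $\ell$, with equality only for directed paths. The Neumann series therefore gives

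$$g_j^t(M-\lambda I)^{-1}g_0=\epsilon^\ell(\Lambda-\lambda)^{-\ell-1}\big(F_j+O(\epsilon)\big)\qquad(1\le j\le h).\tag{7}$$

Fix $\epsilon$ so that these vectors have directions close to $F/\|F\|$ on $X$.

*Step 2.* Consider the pencil

$$A'(x)=\begin{pmatrix}\operatorname{diag}(\ell_i)&-\epsilon'\mathbf 1g_0^t\\-\epsilon'g_0\mathbf 1^t&M\end{pmatrix}.$$

Let $x\in X$. As $\epsilon'\to0$, its ground state $v=(v',v'')$ tends to $e_{i(x)}$, and its lowest eigenvalue $\lambda'$ tends to $\lambda$. The second block row gives

$$v''=\epsilon'(\mathbf 1^tv')(M-\lambda'I)^{-1}g_0 .$$

By (7), for small $\epsilon'>0$ the vector $f=(g_j^tv'')_{1\le j\le h}$ is nonzero, with direction close to $F/\|F\|$. Fix such an $\epsilon'$.

*Step 3.* Put $\xi=\sum_{j=1}^h(0,g_j)\otimes e_j$ and $A''=A'\otimes I_h-\epsilon''\xi\xi^t$. The lowest eigenspace of $A'\otimes I_h$ is $v\otimes\mathbb R^h$. On it, $-\xi\xi^t$ compresses to $-ff^t$. By (P), the ground state of $A''$ tends to $\pm v\otimes f/\|f\|$ as $\epsilon''\to0$. ∎

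### Proof of lemma 4

The set $Y=\{\sum_in_ic_i:0\le n_i<B\}$ has at least $B^\rho$ elements, and its differences lie in $\Gamma(B)$. Let $g_1$ be its least positive difference. As long as possible, let $g_{j+1}$ be the least difference that is at least $Kg_j$.

We claim that a subset of $Y$ of diameter less than $Kg_j$ has at most $K^j$ elements. This is clear for $j=1$. A subset of diameter less than $Kg_{j+1}$ splits into $K$ parts of diameter less than $g_{j+1}$. The diameter of a part is itself a difference, so it is less than $Kg_j$. The claim follows by induction.

If the sequence stopped at some $j\le R$, then $Y$ would have diameter less than $Kg_j$, and so $B^\rho\le K^R$. Hence $g_{R+1}$ exists. Take $\gamma_j=g_{R+2-j}$. ∎

### Proof of lemma 5

Let $u$ be a multiple of $2^{j-1}$ with $0\le u<2^{R+1}$. For $l<j$, position $u+2^{l-1}$ has level $l$, and the positions strictly between $u$ and $u+2^{l-1}$ have lower levels. Define

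$$\Theta_j(u)=z_{u+1}\,s-\sum_{l<j}\delta_l\,b_{u+2^{l-1}}\,z_{u+2^{l-1}}.$$

For a position $t$ of level $j=j(t)$, put

$$\beta_t=\Theta_j(t)-\Theta_j(t-2^{j-1})-\tfrac12\delta_jb_t^2,\qquad\text{and let}\qquad\mathcal E=\sum_t\gamma_{j(t)}\beta_t .$$

The coefficient of $s$ in $\beta_t$ is the sum of the letters at positions in $(t-2^{j-1},t]$. For fixed $j$ these intervals are disjoint. Every other term depends on a single pair $(z_{t'},b_{t'})$. So $\mathcal E$ has the form (1).

Fix $a$, $c$ and $s$ as in the statement, and put $r_i=s-\sum_{l\le i}\delta_la_l$. We have

$$\sum_{l>i}(m-1)\delta_l<\delta_i/4,\qquad\text{and hence}\qquad0\le r_i<\delta_i/4\quad(i\le R).\tag{8}$$

Rewrite $\Theta_j$ as

$$\Theta_j(u)=z_{u+1}\Big(s-\sum_{l<j}\delta_lb_{u+2^{l-1}}\Big)-Q_j(u),\tag{9}$$

where $Q_j(u)=\sum_{l<j}\delta_lb_{u+2^{l-1}}(z_{u+2^{l-1}}-z_{u+1})$.

Call a letter *correct* if it agrees with $b^{a,c}$. If all letters of level less than $j$ are correct, then $Q_j(u)$ does not depend on $u$. In that case, for $t$ of level $j$,

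$$\beta_t=(S_j+b_t)\,r_{j-1}-\tfrac12\delta_jb_t^2,\tag{10}$$

where $S_j$ depends only on $a$ and $j$. Applying (10) to $b^{a,0}$ and $b^{a,1}$ gives (2).

Now let $b\ne b^{a,c}$ have middle letter $c$. Let $i\le R$ be the lowest level with an incorrect letter. Let $\Delta\ge1$ be the largest value of $|b_t-a_i|$ at that level. We compare $b$ with $b^{a,c}$ level by level.

*Levels below $i$.* By (10), the values $\beta_t$ are unchanged.

*Level $i$.* By (10) and $r_{i-1}=\delta_ia_i+r_i$, the change in $\beta_t$ is

$$(b_t-a_i)r_i-\tfrac12\delta_i(b_t-a_i)^2\le-\tfrac14\delta_i|b_t-a_i|.$$

So this level lowers the score by at least $\gamma_i\delta_i\Delta/4$.

*Levels $j>i$.* All running sums are at most $Z=2^{R+1}m$. By (8), the bracket in (9) is at most $(\Delta+1/4)\delta_i$ in absolute value. In $Q_j(t)-Q_j(t-2^{j-1})$, the terms with $l<i$ cancel. The terms with $l=i$ differ by at most $2\Delta\delta_iZ$, and those with $l>i$ contribute at most $\delta_iZ/4$. Finally, $\delta_jb_t^2/2\le\delta_iZ/8$. Thus $|\beta_t|\le5\Delta\delta_iZ$, and the same bound holds for $b^{a,c}$.

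There are fewer than $2^{R+1}$ positions. Since $K=64\cdot4^{R+1}m$,

$$\mathcal E(b,s)-\mathcal E(b^{a,c},s)\le\Delta\delta_i\Big(-\frac{\gamma_i}4+10\cdot4^{R+1}m\,\gamma_{i+1}\Big)<0 .\qquad∎$$

### Proof of proposition 1

Let $w_j$ be the largest bucket such that the edges with $\widehat W\ge w_j$ connect $V$. Put $g_i=\log(w_i/w_j)$ and $L=\sum_ie^{g_ip}L_i$. Let $G$ be the pseudoinverse of $L$, and put $G_i=e^{g_ip}GL_iG$. Then $0\preceq G_i\preceq G$ and $dG/dp=-\sum_ig_iG_i$.

Let $i<j$. Some spanning tree has all its weights at least $1$, so $(f(v)-f(v'))^2\le n\,f^tLf$ for all vertices $v,v'$. Hence $L_i\preceq n^3L$, and $\|G_i\|\le n^3e^{-|g_i|p}\|G\|$.

Let $i>j$, and let $f\perp\mathbf 1$ be a unit vector. The electrical flow with potential $Gf$ is acyclic, so each edge carries a current of at most $\|f\|_1/2\le\sqrt n/2$. The energy of an edge is its squared current divided by its weight. Summing over bucket $w_i$ gives $f^tG_if\le n^3e^{-g_ip}/8$. Some cut is crossed only by edges of weight at most $2$, so $\|G\|\ge1/(2n)$.

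In both cases,

$$\|G_i\|\le\|G\|\min\big(1,n^4e^{-|g_i|p}\big).$$

The two largest eigenvalues of $G$ differ by $\|G\|(1-\lambda_2/\lambda_3)$, and $u_p$ is its top eigenvector. Differentiating the eigenvalue equation gives

$$\Big(1-\frac{\lambda_2}{\lambda_3}\Big)\Big\|\frac{du_p}{dp}\Big\|\le\frac{\|dG/dp\|}{\|G\|}\le\sum_{i\ne j}|g_i|\min\big(1,n^4e^{-|g_i|p}\big).$$

Each summand has integral $1+4\log n$ over $[0,\infty)$. ∎

### Proof of theorem 4

Series and parallel composition give a program for $g=2f^2-1$, with source $s$, output $t$ and depth $\ell\ge2$. Substitute for $X_i$ the $p$-th power of the $i$-th prime. Distinct monomials become $p$-th powers of distinct positive integers. So $g\ge1$ for large $p$ if $f\ne0$, and $g=-1$ if $f=0$.

Glue a reversed copy of this program between $t$ and $s$. The result has a symmetry that exchanges $s$ and $t$. Let $U$ be its set of nodes other than $s$ and $t$. Build the graph as follows.

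1. Replace each node $v$ by two vertices $v^\pm$. An arc $vv'$ with a positive label gives the edges $v^+v'^+$ and $v^-v'^-$. An arc with a negative label gives $v^+v'^-$ and $v^-v'^+$. The weight is $1$ for the labels $\pm1$, and the $i$-th prime for $\pm X_i$. Let $w$ be the largest of these weights.
2. Join each of $s^\pm$ to each of $t^\pm$ with weight $w+1$.
3. Add a hub. Join it to $s^\pm$ and $t^\pm$ with weight $w+2$, and to all other vertices with weight $M=(w+2)^{\ell+2}$.

The Laplacian commutes with the swap $v^+\leftrightarrow v^-$. So it splits into even and odd functions.

*Even functions.* Deleting the edges of step 1 can only lower eigenvalues. After this deletion, $e_{s^+}+e_{s^-}-e_{t^+}-e_{t^-}$ is an eigenvector with eigenvalue $(w+2)^p+4(w+1)^p$. The even functions orthogonal to it are constant on the four marked vertices. By (P), the least nonzero eigenvalue on them is $(1+o(1))\frac n{n-4}(w+2)^p$. Hence, for large $p$, every nonzero even eigenvalue of the full graph is at least $(w+2)^p+4(w+1)^p$.

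*Odd functions.* Testing with $e_{s^+}-e_{s^-}$ shows that the lowest odd eigenvalue $\mu$ is at most $(w+2)^p+2(w+1)^p+O(w^p)$. So $\lambda_2=\mu$ for large $p$, and all its eigenvectors are odd.

On odd functions the Laplacian acts as the diagonal matrix of degrees minus the symmetric matrix $S$ of arc labels. After subtracting $\mu I$, its block on $U$ is $M^pI+D-S_{UU}$. Here $D$ is diagonal with norm $O((w+2)^p)$, so the block is positive definite for large $p$. The Schur complement on $\{s,t\}$ is positive semidefinite and singular. By symmetry it has the form

$$\begin{pmatrix}\alpha&-\beta\\-\beta&\alpha\end{pmatrix},\qquad\beta=\sum_{j\ge0}M^{-p(j+1)}S_{sU}(S_{UU}-D)^jS_{Ut}.$$

The terms with $j<\ell-2$ vanish. The term with $j=\ell-2$ equals $2gM^{-p(\ell-1)}$. The remaining terms sum to $O(M^{-p\ell}(w+2)^{p(\ell+1)})$. Therefore

$$\beta=M^{-p(\ell-1)}\big(2g+O((w+2)^{-p})\big).$$

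For large $p$, it follows that $\beta$ has sign $\tau$ and that $\alpha=|\beta|$. So the kernel is spanned by $(1,\tau)$, and $\lambda_2$ is simple. The entries of the unit eigenvector on $U$ are $O((w/M)^p)$, which gives the stated limit. ∎

To check the remark in section 5.4, minimize one bucket at a time. The bucket $M$ leaves the functions that are constant off the marked vertices. The bucket $w+2$ leaves $\mathbf 1$ together with any vector of sum zero supported on the marked vertices. The bucket $w+1$ restricts this vector to the odd plane. No edge of step 1 joins two marked vertices. So, by symmetry, each remaining bucket has constant energy on the unit circle of that plane.

## References

1. Balcan, M.-F., Sharma, D.: Data driven semi-supervised learning. In: Advances in Neural Information Processing Systems 34 (2021)
2. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)
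3. Challa, A., Danda, S., Daya Sagar, B.S., Najman, L.: Power spectral clustering. Journal of Mathematical Imaging and Vision **62** (2020)
4. Couprie, C., Grady, L., Najman, L., Talbot, H.: Power watershed: A unifying graph-based optimization framework. IEEE Transactions on Pattern Analysis and Machine Intelligence **33**(7), 1384–1399 (2011)
5. Gajjar, K., Radhakrishnan, J.: Parametric shortest paths in planar graphs. In: IEEE Symposium on Foundations of Computer Science (2019)
6. Hofmeyr, D.P.: Connecting spectral clustering to maximum margins and level sets. arXiv:1812.06397 (2018)
7. Kabanets, V., Impagliazzo, R.: Derandomizing polynomial identity tests means proving circuit lower bounds. Computational Complexity **13**, 1–46 (2004)
8. Kato, T.: Perturbation Theory for Linear Operators. Springer (1966)
9. Kempe, J., Kitaev, A., Regev, O.: The complexity of the local Hamiltonian problem. SIAM Journal on Computing **35**(5), 1070–1097 (2006)
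10. Khovanskii, A.G.: Fewnomials. American Mathematical Society (1991)
11. Koke, C.: Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence. arXiv:2601.18057 (2026)
12. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: International Conference on Machine Learning (2012)
13. Mulmuley, K., Shah, P.: A lower bound for the shortest path problem. Journal of Computer and System Sciences **63**(2), 253–267 (2001)
14. Najman, L.: Extending the power watershed framework thanks to Γ-convergence. SIAM Journal on Imaging Sciences **10**(4), 2275–2292 (2017)
15. von Luxburg, U.: A tutorial on spectral clustering. Statistics and Computing **17**(4), 395–416 (2007)
16. von Neumann, J., Wigner, E.: Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. Physikalische Zeitschrift **30**, 467–470 (1929)
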